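\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rX}{\mathbf{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\Pr}{\operatorname{P}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\allowdisplaybreaks

\title{Oracle-Efficient Matrix Recovery on Algebraic Sets at the Exact Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random $m\times n$ matrix in a set of dimension $d$ is determined by $d+1$ generic rank-one measurements, but the decoder behind this statement is an exhaustive search. We show that $d+1$ suitably scaled rank-one measurements can be decoded in polynomial time when the set is algebraic and the distribution is accessible through an oracle. Specifically, suppose that, with probability at least $1-\varepsilon$, the matrix lies in a subset of $[-1,1]^{m\times n}$ on which any $d+1$ entries satisfy a polynomial equation of degree at most $2^h$. The distribution is otherwise arbitrary. We recover every entry to $p$ bits, with probability of error at most $\varepsilon+\eta$, in time polynomial in $mn$, $h$, $p$, and $1/\eta$. The oracle may either compare the probabilities of the two halves of a box or remove Gaussian noise with entry-dependent variances. The measurement ensemble depends on these parameters and on $d$, but not on the set or the distribution. It uses polynomially many bits and has exponential dynamic range. For bounded matrices of rank at most $r$ with $l_1$ nonzero rows and $l_2$ nonzero columns, $(l_1+l_2-r)r+1$ measurements suffice without any oracle. Finally, in the box model, orthogonally invariant ensembles can require exponentially many oracle calls even for $d=0$ and $mn-1$ measurements.
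\end{abstract}

\section{Introduction}
In matrix completion one tries to reconstruct a structured matrix from far fewer linear observations than it has entries. How many observations determine the matrix is well understood. Much less is known about how many are needed to compute it.

Formally, we are given
\begin{equation*}
y=(\langle A_1,X\rangle,\dots,\langle A_k,X\rangle)^{\mathsf T}\in\R^k
\end{equation*}
and wish to find $X\in\R^{m\times n}$. Building on Wu and Verd\'u \cite{wv}, Riegler, Stotz, and B\"olcskei \cite{rsb} showed that a random matrix of arbitrary distribution can be recovered as soon as $k$ exceeds the lower Minkowski dimension of a set that carries most of its probability. Their result holds for almost all rank-one $A_\nu$. It was extended to Hausdorff dimension in \cite{rksb}, and converse results are given in \cite{abdkr}. The decoders in these papers search the whole set for a matrix consistent with $y$.

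Efficient decoders are known for particular models. For independent and identically distributed (i.i.d.) entries, spatial coupling \cite{kmssz,djm} and, for nonsingular sources, polarization \cite{yuan} attain the optimal measurement rate as the number of entries tends to infinity. For rational entries with a common bounded denominator, lattice reduction decodes a single measurement \cite{gz}. Matrices of rank $r$ can be recovered by convex programming from $O((m+n)r)$ Gaussian rank-one measurements \cite{cz}. With i.i.d.\ measurement entries, message passing comes close to the dimension in experiments \cite{rg}.

The gap is wider for the sparse low-rank matrices of \cite[Ex.~1]{rsb}. Combinations of the usual convex penalties do not exploit both structures \cite{oymak}, and efficient schemes with designed measurements lose constant and logarithmic factors \cite{br,fgjr}. For general distributions, posterior sampling is nearly optimal \cite{jkdp}. Under cryptographic assumptions, however, it can be intractable even when a denoiser is available \cite{gjppx}. We are not aware of an efficient decoder that works at the threshold of \cite{rsb} itself for a general class of distributions with dependent entries.

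\emph{Contributions:} We give such a decoder for every distribution concentrated on a bounded part of an algebraic set. The decoder accesses the distribution through an oracle, much as an arithmetic decoder accesses a source model. It needs only $k>d$ rank-one measurements, where $d$ is the dimension of the set, and this condition cannot be weakened. Its running time is polynomial in the matrix size, the number of bits requested, the inverse of the tolerated excess error probability, and the \emph{logarithm} of the degree of the set. No density, incoherence, or condition number is involved. For sparse low-rank matrices, the oracle can be dispensed with.

The measurement vectors have entries of very different magnitudes, chosen at random and according to the accuracy required. We show that such a departure from isotropy is necessary. With one of our two oracles, there are distributions that are decoded in polynomial time from one scaled measurement, but need exponentially many oracle calls from $mn-1$ standard Gaussian measurements.

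\emph{Notation:} We put $N=mn$. An entry is indexed by $e=(i,j)$, with $0\le i<m$ and $0\le j<n$, and matrices are identified with vectors in $\R^N$. The random matrix to be recovered is $\rX$, its distribution is $\mu$, and $X$ is a realization. We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the entrywise maximum norm and the Euclidean norm. A box is a product of $N$ half-open intervals. The symbol $\poly(\cdot)$ stands for a quantity bounded by a universal polynomial in its arguments. Logarithms are to base 2.

\section{Efficient almost lossless matrix completion}
Since an algorithm returns finitely many digits, we include an accuracy in the notion of a code.

\begin{dfn}
A \emph{code} consists of random measurement matrices $A_1,\dots,A_k$, independent of $\rX$, and a randomized decoder. The decoder receives $y$ and the randomness used to draw the $A_\nu$, and outputs a matrix $\hat\rX$. Its \emph{error probability at $p$ bits} is $\Pr[\|\hat\rX-\rX\|_\infty>2^{-p}]$.
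\end{dfn}

\begin{dfn}
Let $0\le d<N$. A Borel set $\cS\subseteq[-1,1]^{m\times n}$ is of \emph{type $(d,h)$} if, for every set $K$ of $d+1$ entries, some nonzero real polynomial in $(X_e)_{e\in K}$ of degree at most $2^h$ vanishes on $\cS$. As in \cite{rsb}, $\cS$ is an \emph{$\varepsilon$-support set} of $\rX$ if $\mu(\cS)\ge1-\varepsilon$.
\end{dfn}

A semialgebraic subset of the cube of dimension $d<N$ has Minkowski dimension $d$ and is of type $(d,h)$ for some $h$. The coefficients of the polynomials are unrestricted, and the decoder does not know them. It learns about $\mu$ only in one of the following two ways.

\begin{dfn}
\begin{enumerate}[(i)]
\item A \emph{bisection oracle} is given a box $B$ and an entry $e$. Of the two boxes obtained by bisecting side $e$, it names one that has probability at least $\mu(B)/5$.
\item A \emph{denoising oracle} is given $z\in\R^N$, positive variances $(\sigma_f^2)_f$, and an entry $e$. It returns a number within $\sigma_e/10$ of
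\begin{equation*}
\operatorname{E}[\rX_e\mid \rX_f+\sigma_f\mathbf G_f=z_f\text{ for all }f],
\end{equation*}
where the $\mathbf G_f$ are standard Gaussian and independent of each other and of $\rX$. The conditional expectation is the one given by Bayes' formula.
\end{enumerate}
Queries are rational, and each answer is a fixed function of the query.
\end{dfn}

Any procedure that evaluates box probabilities to within a factor of 2 yields a bisection oracle: name the half with the larger estimate.

\section{Main results}
Our main result is an algorithmic counterpart of \cite[Thm.~2]{rsb}.

\begin{thm}\label{th1}
Let $1\le k\le N$, $h,p\in\mathbb N$, and $\eta\in(0,1)$. There are random rank-one matrices $A_1,\dots,A_k$, with a distribution depending only on $(m,n,k,h,p,\eta)$, and a decoder for each of the two kinds of oracle, with the following properties.
\begin{enumerate}[(i)]
\item If $\rX$ has an $\varepsilon$-support set of type $(d,h)$ and $k>d$, the error probability at $p$ bits is at most $\varepsilon+\eta$.
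\item Drawing the $A_\nu$ and decoding take $\poly(N,h,p,1/\eta)$ bit operations and oracle calls. In particular, only that many digits of $y$ are used.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{proofs}.
\end{proof}

\begin{rem}
Rows and columns are scaled by random powers of two, so that the decoder meets the digits of different entries at different times. After scaling, the tangent space at $X$ is extremely close to a coordinate subspace. As a result, the digits of all but $d$ entries can be predicted with few mistakes. A second, finer scaling prevents mistakes in different entries from occurring together. Then $d$ measurements follow the unpredictable entries, and the remaining one corrects the mistakes one at a time.

The ingredients have a history. Unequal scaling with successive decoding comes from superposition coding \cite{cover,jb}, and rank-one Vandermonde measurements are used in \cite{fs}. We also adapt the halving algorithm \cite{little}, the isolation lemma \cite{mvv,ks}, and Yomdin's argument for near-critical values \cite{yomdin}.
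\end{rem}

\begin{rem}
The condition $k>d$ is sharp for arbitrary codes. Let $\rX$ be uniform on the unit sphere of a $(d+1)$-dimensional coordinate subspace, which is a set of type $(d,1)$. If $k\le d$, this subspace contains a unit vector $w$ in the kernel of the measurements. Then $\rX$ and $\rX-2\langle\rX,w\rangle w$ have the same distribution and the same measurements. The error probability is therefore at least $1/2-o(1)$ as $p\to\infty$, uniformly over all codes.
\end{rem}

The next lemma shows that $h$ is small for many models.

\begin{lem}
A union of at most $2^g$ sets of type $(d,h)$ is of type $(d,h+g)$. A Borel subset of the cube that lies in the image of $\R^d$ under a polynomial map of degree at most $\Delta\ge1$ is of type $(d,\,d\log\Delta+\log(d+1))$.
\end{lem}
\begin{proof}
For the first claim, multiply the polynomials. For the second, put $D=(d+1)\Delta^d$. Substituting $d+1$ components of the map sends polynomials of degree at most $D$ in $d+1$ variables linearly to polynomials of degree at most $\Delta D$ in $d$ variables. This linear map has a nontrivial kernel because
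\begin{equation*}
\binom{D+d+1}{d+1}>\Delta^d\binom{D+d}{d}\ge\binom{\Delta D+d}{d}.\qedhere
\end{equation*}
\end{proof}

Thus $h=O((d+1)g)$ for the outputs of any circuit with $d$ real inputs and $g\ge1$ operations from $\{+,-,\times,\max\}$. This includes generative networks with rectified linear units. Whether the oracle can be implemented efficiently depends on the distribution. In the next example it can.

\begin{exa}
Let the entries of $\rX$, in some order, be emitted by a hidden Markov chain with polynomially many states and rational transition probabilities. Each state emits either a fixed symbol from an alphabet of $q$ points in $[-1,1]$, or a sample from a density on $[-1,1]$. Assume that the emission probabilities of intervals can be computed to any relative accuracy in polynomial time. The forward recursion then implements a bisection oracle.

Let $\mathbf D$ be the number of entries outside the alphabet. The matrices in the cube with fewer than $k$ such entries form a set of type $(k-1,\log(qN))$. Theorem \ref{th1} therefore gives error probability at most
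\begin{equation*}
\Pr[\mathbf D\ge k]+\eta
\end{equation*}
in polynomial time. Conversely, if $\mathbf D>k$, the kernel of the measurements contains a direction supported on the continuous entries. By absolute continuity, every code has error probability at least $\Pr[\mathbf D>k]-o(1)$ as $p\to\infty$. The efficient code is thus within one measurement of the optimum at every matrix size. This covers the i.i.d.\ discrete-continuous mixtures of \cite{wv}, under the above boundedness, finiteness, and computability assumptions.
\end{exa}

For the matrices of \cite[Ex.~1]{rsb} we need neither an oracle nor a distribution.

\begin{thm}\label{th2}
Let $r\le l_1\le m$, $r\le l_2\le n$, and
\begin{equation*}
(l_1+l_2-r)r<k\le N.
\end{equation*}
For the measurement matrices of Theorem \ref{th1} with $h=1$, there is a decoder that uses no oracle, runs in time $\poly(N,p,1/\eta)$, and has the following property. For every fixed $X\in[-1,1]^{m\times n}$ of rank at most $r$, with at most $l_1$ nonzero rows and at most $l_2$ nonzero columns, the error probability at $p$ bits is at most $\eta$.
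\end{thm}
\begin{proof}
See Section \ref{proofs}.
\end{proof}

\begin{rem}
Our results are more restrictive than those of \cite{rsb} in three ways. First, the threshold is the dimension of an algebraic set, even if $\mu$ lives on a fractal subset of smaller dimension. Second, the measurement matrices depend on $p$. Third, their dynamic range is exponential, and only exponentially small noise is tolerated. Some loss of the last kind is unavoidable, since a single measurement that distinguishes $2^h$ matrices must carry $h$ bits. We have not tried to keep the degrees of the polynomial bounds small.
\end{rem}

\section{Isotropic measurement matrices}
We call an ensemble \emph{isotropic} if $(UA_\nu V^{\mathsf T})_{\nu\le k}$ has the same distribution as $(A_\nu)_{\nu\le k}$ for all orthogonal $U$ and $V$. Examples are independent matrices with i.i.d.\ standard Gaussian entries, and rank-one matrices $a_\nu b_\nu^{\mathsf T}$ with independent standard Gaussian factors. By \cite{rsb}, one measurement of either kind determines a matrix drawn from a finite set. Computationally, such ensembles can fail to give any compression.

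\begin{thm}\label{th3}
There is a constant $c>0$ such that the following holds for all large $N$. Consider any isotropic ensemble with $k<N$ and any decoder that makes at most $2^N$ calls to a bisection oracle. The decoder may use $y$ exactly and may compute without limit. Then there are a random matrix $\rX$ with a $0$-support set of type $(0,15N^2)$ and a bisection oracle for it such that the error probability at $5N+1$ bits is at least $1-2^{-cN}$.
\end{thm}
\begin{proof}
See Section \ref{prooflower}.
\end{proof}

\begin{rem}
By Theorem \ref{th1}, the same $\rX$ is recovered to the same accuracy, with the same oracle, in polynomial time from $k=1$ scaled rank-one measurement.
\end{rem}

\section{Proofs of Theorems \ref{th1} and \ref{th2}}\label{proofs}
We first construct the measurement matrices and reduce decoding to the prediction of digits. The two proofs are then completed by supplying predictors. A set of type $(d,h)$ with $d<k$ is also of type $(k-1,h)$, so we put $d=k-1$ throughout.

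\emph{The measurement matrices:} Let $\Gamma$ be the $k\times N$ matrix with entries $\Gamma_{\nu,(i,j)}=\nu^{i+mj}$, $\nu=1,\dots,k$. By Descartes' rule of signs, a nonzero polynomial with at most $k$ terms has fewer than $k$ positive roots. Every $k\times k$ minor of $\Gamma$ is hence a nonzero integer. Consequently, there is an integer $\kappa=\poly(N)$, $\kappa\ge2$, such that:
\begin{itemize}
\item these minors have modulus in $[1,2^\kappa]$;
\item the spectral norm of $\Gamma$ is at most $2^\kappa/(4N)$;
\item any $k$ columns have least singular value at least $2^{-\kappa}$.
\end{itemize}

An integer $H_0=\poly(N,h,1/\eta)$, $H_0\ge N$, will be fixed below, independently of the parameter $W$ introduced next. Put
\begin{align*}
\rho&=\lceil500N^3/\eta\rceil,& L&=(2\rho+5)W,\\
\lambda&=\lceil\log(100NL/\eta)\rceil,& H&=H_0\lambda,
\end{align*}
and choose integers $\Lambda$ and $W$ with
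\begin{gather}
\Lambda\ge8\kappa+2\lambda+2,\qquad 2^\Lambda\ge(3\Lambda+1)^H,\label{eq:Lambda}\\
W\ge p+80(2\rho+4)N^2(H+1)^2\Lambda/\eta.\label{eq:W}
\end{gather}
Since $\lambda$ grows only logarithmically in $W$, this is possible with $W=\poly(N,h,p,1/\eta)$. Write $\theta=2^{-\Lambda}$.

Draw, independently and uniformly,
\begin{align*}
\alpha_i,\beta_j&\in\{0,\dots,\rho W-1\},\\
\alpha'_i,\beta'_j&\in\{0,\dots,W-1\},\\
\varphi_i,\psi_j&\in\theta^3\Z\cap[1,2).
\end{align*}
We set $A_\nu=a_\nu b_\nu^{\mathsf T}$, where
\begin{equation*}
(a_\nu)_i=\nu^i\varphi_i2^{\alpha_i+\alpha_i'},\qquad
(b_\nu)_j=\nu^{mj}\psi_j2^{\beta_j+\beta'_j}.
\end{equation*}
For $e=(i,j)$, let $w_e=\alpha_i+\beta_j$, $u_e=w_e+\alpha_i'+\beta_j'$, and $g_e=\varphi_i\psi_j$. If $\Phi$ denotes the matrix with columns $\Phi_e=g_e\Gamma_e$, then
\begin{equation*}
y=\sum_e2^{u_e}X_e\Phi_e .
\end{equation*}
The decoder needs each component of $y$ only to within $2^{-2W}$.

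\emph{Cells and predictors:} The decoder draws a shift $s$ uniformly from $2^{-2L}\Z\cap[0,2^L)$. The \emph{cells of level $\ell$} are the intervals $s+2^{-\ell}[q,q+1)$, $q\in\Z$. For a fixed $X$ with $\|X\|_\infty\le1$, let $I_e(\ell)$ be the cell of level $\ell$ that contains $X_e$.

Time runs through the integers from $t_0=-(2\rho+3)W$ to $W$. It is divided into the $2\rho+4$ \emph{windows} $[\tau,\tau+W)$, $\tau=t_0,t_0+W,\dots,0$. With window $\tau$ we associate the box
\begin{equation*}
B_\tau=\prod_eI_e(w_e+\tau).
\end{equation*}

A \emph{predictor} is a deterministic procedure that, given a box, an entry, and a cell, names one half of the cell. Entry $e$ has a \emph{mistake at level $\ell$ in window $\tau$} if
\begin{equation*}
w_e+\tau<\ell\le w_e+\tau+4W
\end{equation*}
and the predictor, given $(B_\tau,e,I_e(\ell-1))$, does not name $I_e(\ell)$. Note that the mistakes depend only on $X$, $\alpha$, $\beta$, and $s$. Consider the following two events.
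\begin{enumerate}[(A)]
\item For all $e$ and all $|\ell|\le L$, the distance from $X_e$ to the endpoints of $I_e(\ell)$ exceeds $2^{-\ell-\lambda}$.
\item In each window, at most $d$ entries have more than $H$ mistakes.
\end{enumerate}
For given $e$ and $\ell$, the condition in (A) fails with probability at most $2^{1-\lambda}+2^{-L}\le2^{2-\lambda}$. Hence
\begin{equation}\label{eq:A}
\Pr[\text{(A) fails}]\le N(2L+1)2^{2-\lambda}\le\eta/8 .
\end{equation}
For any predictor, we construct a decoder that uses $\poly(N,W)$ bit operations and predictor calls and satisfies
\begin{equation}\label{eq:reduction}
\Pr[\|\hat X-X\|_\infty>2^{-p}]\le\Pr[\text{(A) or (B) fails}]+\eta/5 .
\end{equation}

\emph{Proof of \eqref{eq:reduction}:} Call a mistake \emph{early} if it is among the first $H+1$ mistakes of its entry in its window. The \emph{time} of a mistake of entry $e$ at level $\ell$ is $\ell-u_e$. Two distinct entries $e,f$ differ in their row or their column. Given $\alpha$, $\beta$, and $s$, the difference $u_e-u_f$ therefore takes any value with probability at most $1/W$. By \eqref{eq:W}, the following event fails with probability at most $(2\rho+4)N^2(H+1)^2\,8\Lambda/W\le\eta/10$.
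\begin{enumerate}
\item[(C)] In each window, the times of early mistakes of distinct entries differ by at least $4\Lambda$.
\end{enumerate}

Assume (A), (B), and (C). At time $t$ the decoder is to know all the cells $I_e(u_e+t)$. At time $t_0$ their levels are at most $-W$, so by (A) they are the cells containing $0$. At time $W$ they have length at most $2^{-p}$, and the decoder outputs their centers. It remains to pass from $t\in[\tau,\tau+W)$ to $t+1$.

At time $t$ the decoder knows $B_\tau$. It can therefore compute the set $F$ of entries $e$ that have more than $H$ mistakes in this window at levels up to $u_e+t$. By (B), $|F|\le d$. For each $e$, it starts from $I_e(u_e+t)$, follows the predictor for $4\Lambda$ levels, and takes $\tilde X_e$ to be the center of the cell reached. All these levels are at most $w_e+\tau+4W$. Put
\begin{equation*}
z_e=2^{u_e+t}(X_e-\tilde X_e).
\end{equation*}

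The next mistake of an entry outside $F$ is early. By (C), at most one entry outside $F$ has a mistake with time in $(t,t+4\Lambda]$. Call it $e_0$; if there is none, let $e_0$ be the first entry outside $F$. Then
\begin{equation}\label{eq:tail}
|z_e|\le\theta^4\quad\text{for all }e\notin F\cup\{e_0\}.
\end{equation}
Subtracting the measurements of $\tilde X$ from $y$ and multiplying by $2^t$, the decoder obtains a vector $v$ with $\|v-\Phi z\|_\infty\le\theta^4$. If $z'$ denotes the restriction of $z$ to $F\cup\{e_0\}$, then \eqref{eq:tail} gives
\begin{equation}\label{eq:resid}
\|v-\Phi z'\|_2\le2^{\kappa+1}\theta^4 .
\end{equation}
It suffices to find every $z_e$ to within $\theta^{1/2}\le2^{-\lambda-1}$, because (A) then identifies $I_e(u_e+t+1)$.

For every $f\notin F$, the decoder computes the vector $z^f$ supported on $F\cup\{f\}$ that minimizes $\|v-\Phi z^f\|_2$. In the estimates below we use $2^{4\kappa}\le\theta^{-1/2}$.

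Suppose first that $|F|<d$. The decoder selects the $f$ with the smallest residual. By \eqref{eq:resid}, $\|\Phi(z^f-z')\|_2\le2^{\kappa+2}\theta^4$. The vector $z^f-z'$ has at most $|F|+2\le k$ nonzero entries. Hence $\|z^f-z\|_\infty\le\theta^{7/2}$, which is enough.

Suppose now that $|F|=d$. All residuals vanish, so a different test is needed. Call $x\in I_f(u_f+t)$ \emph{plausible} for $f$ if the predictor errs at most $H$ times along the next $3\Lambda$ levels of cells containing $x$. The positions of the errors determine the final cell. The plausible points thus fill at most $(3\Lambda+1)^H\le\theta^{-1}$ cells of level $u_f+t+3\Lambda$. The decoder selects any $f\notin F$ for which
\begin{equation*}
\tilde X_f+2^{-u_f-t}z^f_f
\end{equation*}
is plausible.

The entry $e_0$ passes this test. Indeed, $\|z^{e_0}-z\|_\infty\le\theta^{7/2}$ by \eqref{eq:resid}. By (A), the point tested then lies in $I_{e_0}(u_{e_0}+t+3\Lambda)$. Moreover, $e_0$ has at most $H$ mistakes in the window, because $F$ already accounts for all $d$ exceptions allowed by (B).

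For $f\ne e_0$, write $\Gamma_{e_0}=\sum_{e\in F\cup\{f\}}c_e\Gamma_e$. Cramer's rule gives $2^{-\kappa}\le|c_e|\le2^\kappa$, and \eqref{eq:resid} yields
\begin{gather}
\|z^f-z\|_\infty\le\theta^{-1/2}\max\{|z_{e_0}|,\theta^4\},\nonumber\\
\bigl|z^f_f-c_fz_{e_0}g_{e_0}/g_f\bigr|\le\theta^{7/2}.\label{eq:false}
\end{gather}
If $|z_{e_0}|\le\theta$, selecting $f$ does no harm.

If $|z_{e_0}|>\theta$, then by \eqref{eq:false}, $f$ can pass only if $c_fz_{e_0}g_{e_0}/g_f$ lies in one of at most $\theta^{-1}$ intervals of length $3\theta^3$. These intervals, as well as $F$, $e_0$, $c_f$, and $z$, are defined by $X$ and its true cells. They do not depend on $\varphi$ and $\psi$. At least one of the two factors of $g_{e_0}$ does not occur in $g_f$. As a function of this factor, $c_fz_{e_0}g_{e_0}/g_f$ is linear, with slope of modulus at least $2^{-\kappa-2}\theta\ge\theta^{3/2}$. The probability that it hits one of the intervals is therefore at most
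\begin{equation*}
\theta^{-1}(3\theta^{3/2}+\theta^3)\le4\theta^{1/2}\le\frac{\eta}{25NL}.
\end{equation*}
There are at most $NL$ pairs $(f,t)$. Outside the union of these events, induction on $t$ shows that the decoder finds all the true cells. Together with the bound for (C), this proves \eqref{eq:reduction}.

The decoder takes at most $L$ steps. Each consists of polynomially many predictor calls and of linear algebra on rationals of polynomial length.

\emph{Finishing the proof of Theorem \ref{th1}:} Let $\cS$ be an $\varepsilon$-support set of type $(d,h)$. We show first that, for a typical $X\in\cS$, all but $d$ entries fall into very small cells of not too small conditional probability.

Let $Q=(Q_1,\dots,Q_{N-d})$ be a tuple of polynomials and $J$ a set of $d$ entries. We write $D_J$ for the Jacobian determinant of $Q$ with respect to the variables outside $J$. By Lemma \ref{lem:cover} below, there is a family $\mathcal Q$ of at most $2^{\poly(N,h)}$ tuples of degree at most $2^h$ such that every $X\in\cS$ is a regular zero of one of them.

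Fix $X\in\cS$ and take the first such tuple. For a box $B$ that is a product of cells of levels $w_e+\tau$, with center $c$, we use the coordinates
\begin{equation}\label{eq:coords}
\xi_e=2^{w_e+\tau}(x_e-c_e).
\end{equation}
This change of variables multiplies $D_J(X)$ by $2^{\sum_{e\in J}w_e}$, up to a factor that does not depend on $J$. The exponent is the inner product of $(\alpha,\beta)$ with the vector of row and column counts of $J$. Exchanging one element of $J$ always changes this vector.

Apply Lemma \ref{lem:isolation} below to the count vectors of the sets $J$ with $D_J(X)\ne0$. The constant attached to a count vector is the largest value of $\log|D_J(X)|$ among the sets having these counts. Except with probability $\eta/10$, we obtain a set $J$ such that, in the coordinates \eqref{eq:coords} and for every window, $D_J(X)\neq0$ and
\begin{equation}\label{eq:flat}
|D_{J-f+e}(X)|\le2^{-12W}|D_J(X)|,\quad f\in J,\ e\notin J.
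\end{equation}

Now fix $\alpha$, $\beta$, $s$, and $\tau$. For each box $B$ as above and each entry $e$, apply Lemma \ref{lem:sard} below in the coordinates \eqref{eq:coords}. We do so with $\delta=2^{-11W}$, for all $Q\in\mathcal Q$ and all $J\not\ni e$. The intervals obtained have length at most $2^{-5W}$, so each meets at most two cells of level $w_e+\tau+5W$. Let $\mathcal I(B,e)$ be the family of all these cells. It does not depend on $X$, and it has at most $2^{h_1}$ members, where $h_1=\poly(N,h)$. If $X$ satisfies \eqref{eq:flat}, then
\begin{equation*}
I_e(w_e+\tau+5W)\in\mathcal I(B_\tau,e)\quad\text{for all }e\notin J.
\end{equation*}

Put $\omega_B(x)=\exp(-\|\xi\|_2^2/2)$. Then $\omega_B\ge2^{-N}$ on $B$, and $\sum_B\omega_B\le4^N$ everywhere. Let
\begin{equation*}
h_2=h_1+2N+\lceil\log(10N(2\rho+4)/\eta)\rceil .
\end{equation*}
Call a triple $(B,e,I)$ with $I\in\mathcal I(B,e)$ \emph{light} if
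\begin{equation*}
\mu(B\cap\{x_e\in I\})<2^{-h_2}\int\omega_B\,\mathrm d\mu .
\end{equation*}
The sets $B\cap\{x_e\in I\}$ of all light triples in all windows have total probability at most $(2\rho+4)N2^{h_1-h_2}4^N\le\eta/10$.

We conclude that, except with probability $\varepsilon+\eta/5$, we have $X\in\cS$, and in every window all but $d$ entries satisfy
\begin{equation}\label{eq:heavy}
\mu(B_\tau\cap\{x_e\in I_e^*\})\ge2^{-h_2}\int\omega_{B_\tau}\,\mathrm d\mu ,
\end{equation}
where $I^*_e=I_e(w_e+\tau+5W)$. We now give, for each oracle, a predictor that makes $O((h_2+N)\lambda)$ mistakes on these entries when (A) holds.

With a bisection oracle, the predictor for $(B,e,I)$ replaces side $e$ of $B$ by $I$ and returns the oracle's answer. At each mistake, $\mu(B_\tau\cap\{x_e\in I_e(\ell)\})$ falls to at most $4/5$ of its previous value. By \eqref{eq:heavy}, it stays at least $2^{-h_2-N}\mu(B_\tau)$. There are thus at most $4(h_2+N)$ mistakes.

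With a denoising oracle, let $\pi$ be the distribution of $x_e$ under the probability measure proportional to $\omega_{B_\tau}\mathrm d\mu$. By \eqref{eq:heavy}, $\pi(I^*_e)\ge2^{-h_2-N}$. Let $T_\ell(a)$ be the mean of the probability measure proportional to
\begin{equation*}
\exp(-4^\ell(x-a)^2/2)\,\mathrm d\pi(x).
\end{equation*}
The two Gaussian factors in the variable $x_e$ combine into one of variance at most $4^{-\ell}$. One oracle call, followed by rounding, therefore gives $T_\ell(a)$ to within $2^{-\ell}/4$.

The function
\begin{equation*}
M(\ell)=\int\exp(-4^\ell(x-X_e)^2/2)\,\mathrm d\pi(x)
\end{equation*}
is nonincreasing. It lies between $2^{-h_2-N-1}$ and $1$ for $\ell\le w_e+\tau+5W$. Call $\ell$ \emph{calm} if $M(\ell-1)\le(1+c_0)M(\ell)$, where $c_0>0$ is a small absolute constant. All but $O(h_2+N)$ levels in this range are calm. We claim that, for calm $\ell$,
\begin{equation}\label{eq:contract}
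|a-X_e|\le2^{-\ell}\ \Longrightarrow\ |T_\ell(a)-X_e|\le2^{-\ell}/4 .
\end{equation}

To see this, put $\zeta=2^\ell(x-X_e)$ and $\phi_b(\zeta)=\exp(-(\zeta-b)^2/2)$. There is an absolute constant $C$ such that
\begin{equation*}
\zeta^2\phi_b(\zeta)\le C\bigl(\exp(-\zeta^2/8)-\exp(-\zeta^2/2)\bigr)
\end{equation*}
for all $\zeta\in\R$ and $|b|\le1$. For calm $\ell$ it follows that $\int\zeta^2\phi_b\,\mathrm d\pi\le Cc_0M(\ell)$. The case $b=0$ of this bound also gives
\begin{align*}
\int\phi_b\,\mathrm d\pi&\ge\exp(-2)\int_{|\zeta|\le1}\phi_0\,\mathrm d\pi\\
&\ge\exp(-2)(1-Cc_0)M(\ell).
\end{align*}
For small $c_0$, the ratio of the first integral to the second is at most $1/16$. Taking $b=2^\ell(a-X_e)$ proves \eqref{eq:contract}.

Given a cell of level $\ell-1$, the predictor starts at its center and applies the approximate maps $T_\ell,\dots,T_{\ell+\lambda-1}$ in turn. It clips each result to the closure of the cell, and names the half in which the last point lies. If these $\lambda$ levels are calm, \eqref{eq:contract} shows that the last point is within $2^{-\ell-\lambda}$ of $X_e$. By (A), the prediction is then correct. There are hence $O((h_2+N)\lambda)$ mistakes.

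Take $H_0$ to be a sufficiently large absolute multiple of $h_2+N$. This choice does not depend on $W$. With it, (A) and \eqref{eq:heavy} imply (B) for both predictors. By \eqref{eq:A} and \eqref{eq:reduction}, the error probability is at most
\begin{equation*}
\varepsilon+\eta/5+\eta/8+\eta/5<\varepsilon+\eta .
\end{equation*}
This proves Theorem \ref{th1}.

\emph{Finishing the proof of Theorem \ref{th2}:} Fix a window and put $Z_e=2^{w_e+\tau}X_e$. Let $C$ be the center of $B_\tau$, scaled in the same way, so that $\|C-Z\|_\infty\le1$. From $C$ we compute, for every entry $e$, a list of at most $r+1$ numbers. We show that, for all but $(l_1+l_2-r)r$ entries, one of these numbers is within $2^{-5W}$ of $Z_e$.

This suffices. By (A), such a number lies in $I_e(w_e+\tau+4W)$ once the scaling is undone. The predictor names the half that contains more members of the list. Each mistake at least halves the number of members in the true cell, so there are at most $\log(r+1)\le H$ mistakes. Thus (B) holds.

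Let $V_q$ be the largest modulus of a $q\times q$ minor of $Z$, with $V_0=1$ and $V_q=0$ for $q>\rank X$. For each $1\le q\le\rank X$, apply Lemma \ref{lem:isolation} to the nonzero $q\times q$ minors of $X$, using the indicator vectors of their rows and columns. Except with probability $\eta/10$, for all these $q$ and all windows, every $q\times q$ minor of $Z$ but one has modulus at most $2^{-12W}V_q$.

Choose $q$ to maximize $2^{-6Wq}V_q$. Let $R$ and $K$ be the row and column sets of the largest $q\times q$ minor. Then $q\le r$ and
\begin{equation}\label{eq:volumes}
V_{q+j}\le2^{6Wj}V_q\quad\text{for all integers }j\ge-q.
\end{equation}

Expand a minor of $C=Z+(C-Z)$ as a sum of products of minors of $Z$ and complementary minors of $C-Z$. The moduli of the latter sum to at most $4^NN!\le2^{W-1}$. By \eqref{eq:volumes}, each $q\times q$ minor of $C$ therefore differs from that of $Z$ by at most $2^{-5W}V_q$. It follows that $|\det C_{RK}|\ge V_q/2$, and that this minor contributes more than half of the sum of squares of all $q\times q$ minors of $C$.

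That sum is, up to sign, a coefficient of the characteristic polynomial of $CC^{\mathsf T}$. A row belongs to $R$, and a column to $K$, exactly when deleting it reduces the sum to less than half. Given $q$, the sets $R$ and $K$ can thus be found in polynomial time. For $i\notin R$ and $j\notin K$, we put
\begin{equation*}
\hat Z_{ij}=C_{iK}C_{RK}^{-1}C_{Rj}
\end{equation*}
on the list of entry $(i,j)$. The decoder does not know $q$. It runs this procedure for every $q=0,\dots,r$ and skips the values for which the result is undefined. The value $q=0$ puts the number $0$ on every list.

Return to the maximizing $q$. Let $C'$ be the submatrix of $C$ with rows $R+i$ and columns $K+j$, with its entry $(i,j)$ replaced by $Z_{ij}$. By the Schur complement formula,
\begin{equation*}
|Z_{ij}-\hat Z_{ij}|=|\det C'|/|\det C_{RK}| .
\end{equation*}
Expand $\det C'$ as before. Since entry $(i,j)$ is not perturbed, the minor $\det Z_{RK}$ has coefficient zero. All other minors of size at most $q$ have modulus at most $2^{-12W}V_q$. The minor of size $q+1$ has modulus at most $2^{-12W}V_{q+1}\le2^{-6W}V_q$, with at most one exceptional pair $(i,j)$, and with none if $q=r$. Apart from this exception, $|Z_{ij}-\hat Z_{ij}|\le2^{-5W}$.

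Entries in a zero row or a zero column of $X$ are matched by the number $0$. The sets $R$ and $K$ consist of nonzero rows and columns. The number of unmatched entries is therefore at most $(l_1+l_2-q)q$, plus one if $q<r$. This is at most $(l_1+l_2-r)r\le d$. By \eqref{eq:A} and \eqref{eq:reduction}, the error probability is at most $\eta/10+\eta/8+\eta/5<\eta$.\qed

\begin{lem}\label{lem:cover}
Let $\cS$ be of type $(d,h)$. There is a family of at most $2^{\poly(N,h)}$ tuples $Q=(Q_1,\dots,Q_{N-d})$ of polynomials of degree at most $2^h$ with the following property. For every $X\in\cS$, one of the tuples vanishes at $X$ and has linearly independent gradients there.
\end{lem}
\begin{proof}
For each set $K$ of $d+1$ entries, let $P_K$ be a polynomial as in the definition of type. Let $\mathcal P$ consist of the $P_K$ and all their nonzero partial derivatives of all orders. Then $|\mathcal P|\le2^N(2^h+1)^N$.

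Fix $X\in\cS$, and let $\mathcal T$ be the common kernel of the gradients at $X$ of the members of $\mathcal P$ that vanish at $X$. Each $P_K$ vanishes at $X$ to some finite order $q\ge1$. One of its derivatives of order $q-1$ thus vanishes at $X$ and has a nonzero gradient there, which is supported on $K$. Hence any $d+1$ coordinates are linearly dependent on $\mathcal T$, and $\dim\mathcal T\le d$. The family $\mathcal P^{N-d}$ has the required property.
\end{proof}

\begin{lem}\label{lem:isolation}
Let $\mathcal A\subseteq\{0,\dots,N\}^{m+n}$ be nonempty and let $c_a\in\R$ for $a\in\mathcal A$. With probability at least $1-\eta/(10N)$, one of the numbers $c_a+\langle a,(\alpha,\beta)\rangle$, $a\in\mathcal A$, exceeds all the others by at least $12W$.
\end{lem}
\begin{proof}
Fix all but one component of $(\alpha,\beta)$. As a function of the remaining component, the maximum of these numbers is convex and piecewise linear, with slopes in $\{0,\dots,N\}$. It therefore has at most $N$ breakpoints.

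Suppose that the component is at distance at least $12W$ from all breakpoints. A maximizer $a$ then remains one when the component moves by $12W$ in either direction. Hence it beats by at least $12W$ every $a'$ that differs from it in this component. The probability that the supposition fails for some component is at most
\begin{equation*}
\frac{(m+n)N(24W+1)}{\rho W}\le\frac{50N^2}{\rho}\le\frac{\eta}{10N}.\qedhere
\end{equation*}
\end{proof}

\begin{lem}\label{lem:sard}
Let $Q$ be a tuple of $N-d$ real polynomials on $\R^N$ of degree at most $2^h$. Let $|J|=d$, $e\notin J$, and $\delta>0$, and put
\begin{gather*}
G=\delta^2D_J^2-\sum_{f\in J}D_{J-f+e}^2,\\
\cZ=\{\xi\in\R^N: Q(\xi)=0,\ G(\xi)>0,\ \|\xi\|_2^2<N\}.
\end{gather*}
Then $E=\{\xi_e:\xi\in\cZ\}$ is covered by at most $2^{\poly(N,h)}$ intervals of length $2N^{3/2}\delta$. The bound on their number depends neither on $\delta$ nor on the coefficients of $Q$.
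\end{lem}
\begin{proof}
We use the following case of effective quantifier elimination \cite[Thm.~14.16]{bpr}. Consider a prenex formula over $\R$ with two free variables, two quantifier blocks of $N$ variables each, and $q$ polynomials of degree at most $\Delta\ge2$. It is equivalent to a quantifier-free formula in which the number of polynomials and their degrees are at most $(q\Delta)^{O(N^2)}$.

For $v\in E$, maximize $G(\xi)(N-\|\xi\|_2^2)$ over the compact set
\begin{equation*}
\{\xi:Q(\xi)=0,\ \xi_e=v,\ G(\xi)\ge0,\ \|\xi\|_2^2\le N\}.
\end{equation*}
The maximum is positive, so all maximizers belong to $\cZ$. Let $\gamma(v)$ be the lexicographically least maximizer. The graph of each component $\gamma_f$ is defined by a formula of the form $\exists\xi\,\forall\xi'$, with $O(N)$ polynomials of degree $O(N2^h)$. It is thus a subset of the plane described without quantifiers by at most $2^{\poly(N,h)}$ polynomials of degree at most $2^{\poly(N,h)}$.

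A cylindrical decomposition of the plane has a number of cells polynomial in the number and degrees of the defining polynomials \cite[Ch.~11]{bpr}. Hence $E$ splits into at most $2^{\poly(N,h)}$ points and open intervals such that, on each interval, every $\gamma_f$ is an analytic branch of a plane algebraic curve of degree at most $2^{\poly(N,h)}$. By B\'ezout's theorem, a nonconstant branch of a curve of degree $\Delta$ has at most $\Delta^2$ critical points. Cutting at these points keeps the number of pieces of the stated form and makes all $\gamma_f$ monotone on each interval.

On such an interval, differentiating $Q(\gamma(v))=0$ and applying Cramer's rule gives
\begin{equation*}
D_J\gamma_e'=\sum_{f\in J}\pm D_{J-f+e}\gamma_f' .
\end{equation*}
Since $G(\gamma(v))>0$ and $\gamma_e(v)=v$, it follows that $1\le\delta\sum_f|\gamma_f'|$. Each $\gamma_f$ is monotone with values in $(-\sqrt N,\sqrt N)$. Integrating shows that the interval has length at most $2N^{3/2}\delta$.
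\end{proof}

\section{Proof of Theorem \ref{th3}}\label{prooflower}
Let $M=2^{15N^2}$. Draw $X_1,\dots,X_M$ independently and uniformly from $[0,1]^N$, and let $\mu$ be uniform on these points. They form a set of type $(0,15N^2)$. By symmetry, we may take the unknown matrix to be $X_1$.

Let $|B|$ denote the volume of $B\cap[0,1]^N$, and call a box \emph{small} if $|B|<M^{-1/3}$. Put $\tilde\mu(B)=\mu(B)$ for small boxes and $\tilde\mu(B)=|B|$ for all others. Our oracle names the half with the larger value of $\tilde\mu$, breaking ties by a fixed rule. Boxes have Vapnik--Chervonenkis dimension $2N$, so \cite[Thm.~8.3.23]{versh} gives
\begin{equation*}
\operatorname{E}\sup_B\bigl|\mu(B)-|B|\bigr|=O(\sqrt{N/M}).
\end{equation*}
Except with probability $2^{-\Omega(N)}$, the function $\tilde\mu$ is therefore within a factor of 2 of $\mu$ on all boxes, and the oracle is a bisection oracle.

Next, we show that, except with probability $2^{-\Omega(N)}$, the kernel of the measurements contains a unit vector $w$ with $|w_e|\ge2^{-2N}$ for all $e$. By isotropy, we may take $w=Uw_0V^{\mathsf T}$, where $\|w_0\|_2=1$ and $U,V$ are Haar orthogonal matrices independent of each other and of $w_0$. Each entry of $w$ has the form $u^{\mathsf T}w_0v$, with $u$ and $v$ independent uniform unit vectors. The largest singular value of $w_0$ is at least $N^{-1/2}$. A uniform unit vector in $\R^q$ has inner product of modulus less than $t$ with a given unit vector with probability at most $t\sqrt q$. Applying this to $v$ and then to $u$, with $t=N^{1/4}2^{-N}$, and summing over the entries proves the claim.

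Fix measurements with this property, the points $X_2,\dots,X_M$, and the randomness of the decoder. Consider a modified run in which the oracle omits $X_1$ when it counts the points in a small box. The queries and the output of this run are functions of $y$ alone. Suppose that the true run succeeds. Then $X_1$ lies in a small half of a box queried in the modified run, or in the closed cube of side $2^{-5N}$ around the output of that run. These are at most $2^{N+1}+1$ sets. Each of them, intersected with $[0,1]^N$, has a side of length at most $2^{-5N}$.

The vector $y$ is constant on every line parallel to $w$. On such a line, the points $X_1\in[0,1]^N$ for which the true run succeeds thus have total length at most $(2^{N+1}+1)2^{-3N}$. The projection of $[0,1]^N$ along $w$ has volume $\sum_e|w_e|\le\sqrt N$. By Fubini's theorem, the success probability, averaged over the random set of points, is $2^{-\Omega(N)}$. Some realization of this set therefore has both a valid oracle and success probability $2^{-\Omega(N)}$.\qed

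\begin{thebibliography}{99}
\bibitem{wv} Y. Wu and S. Verd\'u, ``R\'enyi information dimension: Fundamental limits of almost lossless analog compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{rsb} E. Riegler, D. Stotz, and H. B\"olcskei, ``Information-theoretic limits of matrix completion,'' in \emph{Proc. IEEE ISIT}, 2015, arXiv:1504.04970.

\bibitem{rksb} E. Riegler, G. Koliander, D. Stotz, and H. B\"olcskei, ``Completion of matrices with low description complexity,'' arXiv:2303.03731, 2023.

\bibitem{abdkr} G. Alberti, H. B\"olcskei, C. De Lellis, G. Koliander, and E. Riegler, ``Lossless analog compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{kmssz} F. Krzakala, M. M\'ezard, F. Sausset, Y. Sun, and L. Zdeborov\'a, ``Statistical-physics-based reconstruction in compressed sensing,'' \emph{Phys. Rev. X}, vol.~2, 2012.

\bibitem{djm} D. L. Donoho, A. Javanmard, and A. Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

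\bibitem{yuan} S. Yuan, L. Yao, Y. Li, H. Zhang, J. Wang, W. Tong, and Z. Ma, ``Achieving the fundamental limit of lossless analog compression via polarization,'' arXiv:2312.06200, 2023.

\bibitem{gz} D. Gamarnik and I. Zadik, ``High dimensional linear regression using lattice basis reduction,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{cz} T. T. Cai and A. Zhang, ``ROP: Matrix recovery via rank-one projections,'' \emph{Ann. Statist.}, vol.~43, 2015.

\bibitem{rg} E. Romanov and M. Gavish, ``Near-optimal matrix recovery from random linear measurements,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~115, 2018.

\bibitem{oymak} S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, ``Simultaneously structured models with application to sparse and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{br} S. Bahmani and J. Romberg, ``Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements,'' \emph{Inf. Inference}, vol.~5, 2016.

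\bibitem{fgjr} S. Foucart, R. Gribonval, L. Jacques, and H. Rauhut, ``Jointly low-rank and bisparse recovery: Questions and partial answers,'' \emph{Anal. Appl.}, vol.~18, 2020.

\bibitem{jkdp} A. Jalal, S. Karmalkar, A. G. Dimakis, and E. Price, ``Instance-optimal compressed sensing via posterior sampling,'' in \emph{Proc. ICML}, 2021.

\bibitem{gjppx} S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun, ``Diffusion posterior sampling is computationally intractable,'' in \emph{Proc. ICML}, 2024.

\bibitem{cover} T. M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.

\bibitem{jb} A. Joseph and A. R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{fs} M. A. Forbes and A. Shpilka, ``On identity testing of tensors, low-rank recovery and compressed sensing,'' in \emph{Proc. ACM STOC}, 2012.

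\bibitem{little} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Mach. Learn.}, vol.~2, 1988.

\bibitem{mvv} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol.~7, 1987.

\bibitem{ks} A. R. Klivans and D. Spielman, ``Randomness efficient identity testing of multivariate polynomials,'' in \emph{Proc. ACM STOC}, 2001.

\bibitem{yomdin} Y. Yomdin, ``The geometry of critical and near-critical values of differentiable mappings,'' \emph{Math. Ann.}, vol.~264, 1983.

\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd~ed. Springer, 2006.

\bibitem{versh} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\end{thebibliography}
\end{document}
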